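# Memory-loss Determines the Network: Three Results on the Echo State Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a recurrent neural network forgets its internal state depends on the input that drives it. Suppose we record, for each input, only whether it does. How much does this record reveal about the network? Does memory-loss in one network force memory-loss in a similar one? Must there be a threshold gain at which memory-loss ends? We answer these questions for tanh networks whose reservoir has spectral radius above one, under explicit generic conditions. The record, even for periodic inputs alone, determines the number of neurons and every weight, up to relabelling the neurons and changing their signs. Among finitely many networks close to a given one, every pattern of remembering and forgetting is produced by some periodic input. For excitatory networks no closeness is needed. In particular, there are always periodic inputs for which no threshold exists.

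## 1. Introduction

A recurrent network is useful as a reservoir when its state reflects the input and not the way the network was started. This form of memory-loss is Jaeger's echo state property (ESP) [1]. For small recurrent weights it holds whatever the input [1, 2]. For larger weights it holds for some inputs and fails for others, so Manjunath and Jaeger [3] defined it with respect to (w.r.t.) a single input. Manjunath [4] showed that, in a contractible system, the inputs with the ESP are exactly those at which the response depends continuously on the input. He also defined the edge-of-criticality through an input-specific threshold of the gain. Other work examines how the ESP, or the number of stable responses, varies with the input of a given network (e.g., [5, 6]).

We ask the inverse question: *does the set of inputs for which a network has the ESP determine the network?* Membership in this set is one bit per input. It involves no read-out and no value of any neuron, and it is unaffected by changing finitely many input values.

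The closest results identify a network from its outputs. For feedforward networks they are due to Sussmann [7], Fefferman [8], and Vlačić and Bölcskei [9], with a recent finite-sample version by Grohs and Trödler [10]. For recurrent networks they are due to Albertini and Sontag [11]. All of these start from exact real values of the input-output map. We obtain the same kind of uniqueness with no output at all.

Fix a convex set of input values $U=-U\subset\mathbb R^d$ with nonempty interior, such as a cube or $\mathbb R^d$. Scalar inputs are allowed. A *network* is a driven system
$$g_u(x)=\overline{\tanh}(Au+Wx),\qquad u\in U,\quad x\in X=[-1,1]^N,$$
where $\overline{\tanh}$ acts componentwise, $W$ is invertible and $A$ has no zero row. These are the networks of [4], where $W=\alpha B$ and $B$ has spectral radius $\rho(B)=1$. The network has the ESP w.r.t. $\bar u=(u_n)_{n\in\mathbb Z}$ if $x_{n+1}=g_{u_n}(x_n)$ has exactly one bi-infinite solution. Equivalently, the *encoding*
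$$\mathcal E(\bar u)=\bigcap_{n\ge1}g_{u_{-1}}\circ\cdots\circ g_{u_{-n}}(X)$$
is a single point.

As in [4], $g$ is *contractible* if it has the ESP w.r.t. some input. We call it *strictly contractible* if some finite composition of the maps $g_u$ has derivative of norm less than one throughout $X$. This holds when $U$ contains a large enough ball, since one large input value then saturates all the neurons. In particular it always holds for $U=\mathbb R^d$.

Two networks are *equivalent* if $A'=\Pi A$ and $W'=\Pi W\Pi^{-1}$ for a signed permutation matrix $\Pi$. Equivalent networks have the ESP w.r.t. the same inputs.

We make two structural assumptions. The first is that the directed graph of the nonzero entries of $W$ is strongly connected. The second excludes duplicated neurons. A *synchrony subspace* (cf. [12]) is a subspace $V\subset\mathbb R^N$, defined by equations $x_i=\pm x_j$, that contains the range of $A$ and satisfies $WV\subset V$. The network is *reduced* if $\mathbb R^N$ is its only synchrony subspace. This is a recurrent analogue of the no-clones condition of [9], and it holds whenever the rows of $A$ are distinct up to sign. A strongly connected, reduced network is called *admissible*. For each $N$ the admissible weights form an open set of full measure.

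The paper is organized as follows. Section 2 states three results informally and illustrates the hypotheses. Section 3 contains the precise statements and proofs. Section 4 discusses consequences and limits.

## 2. Three Results on Memory-loss

The following results are proved as Theorems 1, 2 and 3. For brevity we take $U=\mathbb R^d$ in stating them, and assume all networks to be admissible with $\rho(W)>1$.

**(R1).** Two networks that have the ESP w.r.t. the same periodic inputs are equivalent.

**(R2).** Every network has a neighborhood in weight space with the following property. Given finitely many distinct networks in it and any subset of them, there is a periodic input w.r.t. which exactly that subset has the ESP.

**(R3).** The same conclusion holds for any finitely many inequivalent networks with nonnegative recurrent weights, of any sizes.

Result (R1) says that no change of weights or size, other than an equivalence, leaves the memory-loss of a network unchanged. None of its hypotheses can simply be dropped:

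- *Spectral radius.* All networks with $\|W\|<1$ have the ESP w.r.t. every input.
- *Strong connectivity.* Adjoining an uncoupled neuron with self-weight $1/2$ does not affect the ESP.
- *Reducedness.* The network with $A=(1,1)^T$ and $W=\begin{pmatrix}2&1\\1&2\end{pmatrix}$ preserves the componentwise order. Every image of $X$ thus lies between the images of $\pm(1,1)$, which stay on the diagonal. It therefore has the ESP w.r.t. the same inputs as the single neuron $\tanh(u+3x)$.
- *Contractibility, when $U$ is bounded.* For $U=[-0.1,0.1]$, the neurons $\tanh(u+2x)$ and $\tanh(u+3x)$ both preserve $[\frac12,1]$ and $[-1,-\frac12]$. Neither has the ESP w.r.t. any input.

Results (R2) and (R3) bear on the ESP threshold of [4], a gain $\alpha_t$ with the ESP on one side of it and not on the other. Applied to the networks $(A,\alpha_iB)$, they show that for one fixed input the ESP can be lost and regained as often as we please while the gain increases.

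The proofs run several networks side by side and use *loops*, finite input sequences that take all of them from rest back to rest. Since $\tanh$ is odd, the Borsuk–Ulam theorem supplies many loops. Small changes of a loop can rescale its derivative in each network independently. A long loop that is neutral for one network can then be tilted to be unstable for one network and stable for another.

Several tools are borrowed. Lemma 3.2 follows the Lie-algebraic approach to discrete-time control of Jakubczyk and Sontag [13]. Accessibility of the state of a recurrent network was characterized by Albertini and Dai Pra [14], and controllability in continuous time was proved by Sontag and Sussmann [15]; we need to control two derivatives as well. Lemma 3.3 is an instance of the universal nonsingular controls of Sontag and Wirth [16]. That oddness yields local controllability goes back, in continuous time, to Brunovský [17]. The first step of Lemma 3.8 adapts an argument of Gol'dsheid and Margulis [18].

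## 3. Mathematical Details and Proofs

Norms are Euclidean, and $B_\epsilon$ is the open $\epsilon$-ball about the origin. A *word* $w=u_1\cdots u_m$ of length $|w|=m\geq1$ is a point of $\mathbb R^{dm}$, and it acts by $g_w=g_{u_m}\circ\cdots\circ g_{u_1}$. Each $g_w$ is an analytic diffeomorphism of $\mathbb R^N$ onto an open subset of $X$, and
$$g_{-w}(-x)=-g_w(x),\qquad Dg_u(x)=\operatorname{diag}\big(1-g_u(x)_j^2\big)\,W.\tag{1}$$

Except in Lemmas 3.2 and 3.3, letters are taken from the interior of $U$. This interior is dense in $U$. Hence a contractible network has words $w$ for which $\operatorname{diam}g_w(X)$ is arbitrarily small, and a strictly contractible one has a word $w_*$ with $\max_X\|Dg_{w_*}\|<1$.

The *joint network* of $g^1,\dots,g^k$ drives them all with the same input. It is a network with block-diagonal recurrent matrix, and it has the ESP exactly when every $g^i$ does. A word $w$ *realizes* a set $I\subset\{1,\dots,k\}$ if

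- $g^i$ has the ESP w.r.t. the periodic input $\cdots www\cdots$ exactly when $i\in I$, and
- this remains true after all sufficiently small changes of $w$ and of the weights.

The following theorem is the rigorous version of (R1).

**Theorem 1 (Memory-loss determines the network).** *Let $g$ and $g'$ be admissible networks, possibly of different sizes. Suppose that $g$ is strictly contractible and has $\rho(W)>1$. Then $g$ and $g'$ have the ESP w.r.t. the same periodic inputs if and only if they are equivalent.*

We prove Theorem 1 after seven lemmas.

**Lemma 3.1.** *The joint network of pairwise inequivalent admissible networks is reduced.*

**Proof.** Let $V$ be a proper synchrony subspace of the joint network. No coordinate vanishes identically on $V$, so $V$ is described by a partition of the neurons into classes, with signs. Its projection to any group of factors is a synchrony subspace for that group.

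Since each factor is reduced, no class contains two neurons of one factor. So some class joins two factors, say $g^1$ and $g^2$. The projection of $V$ to these two has the form
$$V'=\{(x,y):x_i=\epsilon_i\,y_{\pi(i)}\text{ for }i\in K\},$$
where $K\neq\emptyset$, $\epsilon_i=\pm1$ and $\pi$ is injective.

If $j\notin K$, then $(e_j,0)\in V'$. Hence $(W^1e_j,0)\in V'$, which means $W^1_{ij}=0$ for all $i\in K$. By strong connectivity, $K$ must contain all neurons of $g^1$. Likewise $\pi(K)$ contains all neurons of $g^2$. Thus $V'$ is the graph of a signed permutation $\Pi$. The definition of a synchrony subspace now gives $A^2=\Pi A^1$ and $W^2\Pi=\Pi W^1$, a contradiction. ∎

In the next two lemmas $h$ is a reduced network with weights $(A,W)$, and letters range over $\mathbb R^d$. Fix $x_0\in X$, and let $\Phi(w)$ be the 2-jet of $h_w$ at $x_0$, that is, its Taylor polynomial of degree two. Call $w$ *maximal at $x_0$* if the derivative $D\Phi(w)$ with respect to the letters has the largest rank that occurs among words of all lengths.

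**Lemma 3.2 (The input can adjust each neuron separately).**

*(i) A word that begins with a maximal word is maximal. The maximal words of each length form an open set, and for some length this set is dense.*

*(ii) Let $w$ be maximal and $y=h_w(x_0)$. There is a smooth family of words $w(\tau,\delta,\gamma)$, defined for small $\tau,\delta,\gamma\in\mathbb R^N$ and equal to $w$ at zero, such that $\Phi(w(\tau,\delta,\gamma))$ is the 2-jet of $\psi\circ h_w$, where*
$$\psi(x)_j=y_j+\tau_j+e^{\delta_j}(x_j-y_j)+\gamma_j(x_j-y_j)^2 .$$

**Proof.** Post-composition with $h_u$ is a local diffeomorphism $\hat h_u$ of the space of 2-jets, and $\Phi(wu)=\hat h_u(\Phi(w))$. Let $T(w)$ be the range of $D\Phi(w)$. Then $T(wu)\supset D\hat h_u\,T(w)$. So if $w$ is maximal, then $wu$ is maximal and
$$T(wu)=D\hat h_u\,T(w).\tag{2}$$
The minors of $D\Phi$ are analytic, which gives the rest of (i).

A smooth vector field $Z$ on $\mathbb R^N$ lifts to a vector field $\hat Z$ on jets, whose value at the jet of $\phi$ is the jet of $Z\circ\phi$. The flow of $\hat Z$ is post-composition with the flow of $Z$, and lifting preserves brackets and pull-backs. Put
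$$\mathfrak g=\{Z:\hat Z(\Phi(w))\in T(w)\text{ for every maximal }w\}.$$
By the constant rank theorem, $\Phi$ maps a neighborhood of a maximal word submersively onto a submanifold $\Sigma$. The lifts of the fields in $\mathfrak g$ are tangent to every such $\Sigma$, so $\mathfrak g$ is a Lie algebra. By (2), it is closed under pull-back by $h_u$.

For $\nu\in\mathbb R^N$ define
$$R_\nu=\sum_j\nu_j(1-x_j^2)\partial_j,\qquad Z_j^\pm=(1\pm x_j)^2\partial_j .$$
Direct computation gives
$$[R_\nu,R_\mu]=0,\qquad [R_\nu,Z_j^\pm]=\pm2\nu_jZ_j^\pm,\qquad [Z_j^-,Z_j^+]=4R_{e_j}.\tag{3}$$

Let $V=\{\nu:R_\nu\in\mathfrak g\}$. Varying the last letter of a word shows that $V$ contains the range of $A$. Choose $\beta\in V$ with no zero entry, such that a relation $\beta_i=\pm\beta_j$ holds only if it holds on all of $V$. After changing the signs of some neurons, we may assume that all $\beta_j>0$.

Let $\nu\in V$ and $\mu=W^{-1}\nu$. By (1), the pull-back of $R_\nu$ by $h_u$ is the constant field $\mu$. Hence $\mathfrak g$ contains
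$$\sum_j\mu_j\partial_j=\tfrac12R_\mu+\tfrac14\sum_j\mu_j(Z_j^++Z_j^-).$$
Since $\mathfrak g$ is invariant under $[R_\beta,\cdot\,]$, it contains the component of this field in each eigenspace of that operator. By (3), the component for the eigenvalue zero is $\frac12R_\mu$, so $\mu\in V$. Therefore $WV=V$, and we may take $\mu=\beta$.

The other components now show that $\sum_{j\in K}Z_j^+$ and $\sum_{j\in K}Z_j^-$ lie in $\mathfrak g$ for each level set $K$ of $j\mapsto\beta_j$. Their bracket shows that $V$ contains the indicator vector of $K$. Thus
$$V=\{x:x_i=x_j\text{ whenever }\beta_i=\beta_j\},$$
and $V$ is a synchrony subspace. As $h$ is reduced, every $K$ is a singleton.

It follows that $\mathfrak g$ contains $Z_j^+$, $Z_j^-$ and $R_{e_j}$, and hence $(x_j-y_j)^l\partial_j$ for $l=2,1,0$. Following these fields in that order, for the times $e^{-\delta_j}\gamma_j$, $\delta_j$ and $\tau_j$, gives a map with the same 2-jet at $y$ as $\psi$. So for small parameters the jet of $\psi\circ h_w$ lies in $\Sigma$. A smooth local section of $\Phi$ over $\Sigma$ gives (ii). ∎

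Call $w$ *regular at $x$* if $w'\mapsto h_{w'}(x)$ is a submersion at $w$. A word is regular as soon as one of its subwords is regular at the state where that subword is applied.

**Lemma 3.3.** *For some length, almost every word is regular at every $x\in X$.*

**Proof.** By Lemma 3.2(ii), each $x\in X$ has a regular word. By compactness these words can be taken of a common length $m$. Let $F(x,w)$ be the sum of the squares of the $N\times N$ minors of $D_wh_w(x)$. It is analytic, and $F(x,\cdot)\not\equiv0$ for each $x\in X$. So at each zero $(x,w)$ of $F$ with $x\in X$, some partial derivative $F^*$ of $F$ in $w$, possibly $F$ itself, satisfies $F^*=0$ and $\nabla_wF^*\ne0$.

Consider words $w_0\cdots w_N$ made of $N+1$ blocks of length $m$, and put $x_0=x$ and $x_{i+1}=h_{w_i}(x_i)$. If such a word is not regular at $x\in X$, then $(x,w_0,\dots,w_N)$ lies in one of the countably many sets
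$$\{F_i^*(x_i,w_i)=0\ \text{ and }\ \nabla_wF_i^*(x_i,w_i)\ne0\ \text{ for }0\le i\le N\}.$$
The $i$th equation involves no block after $w_i$, so the equations have independent gradients. Each set is therefore a submanifold of codimension $N+1$. Forgetting the $N$ coordinates of $x$ projects it to a null set of words. ∎

A *loop* of $h$ is a word $w$ with $h_w(0)=0$, and its *multiplier* is $M(w)=Dh_w(0)$. For loops, $M(ww')=M(w')M(w)$. The one-letter word $0$ is a loop with multiplier $W$. A state is *reachable* if it equals $h_w(0)$ for some word $w$.

**Lemma 3.4 (Exact return to rest).** *Let $h$ be reduced and contractible.*

*(i) For every $\epsilon>0$ there is a loop $c$ with $h_c(X)\subset B_\epsilon$.*

*(ii) All states in a neighborhood of the origin are reachable.*

*(iii) There is a constant $C$ such that every $x\in X$ has a "return word" $z$ with $h_z(x)=0$ and $\|Dh_z(x)^{\pm1}\|\le C$.*

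*(iv) There is a loop $p$ that is maximal at the origin.*

**Proof.** Given words $w_0,\dots,w_N$, consider the map
$$s\mapsto h_{(s_0w_0)\cdots(s_Nw_N)}(0)\in\mathbb R^N$$
on the boundary of the cube $[-1,1]^{N+1}$. It is continuous, and it is odd by (1). By the Borsuk–Ulam theorem it has a zero. This gives a loop whose $i$th block is $\pm w_i$ for at least one $i$. Its letters lie in the interior of $U$ because $U$ is convex and symmetric.

For (i), let $L=\max(1,\|W\|)$, a Lipschitz constant for every $h_u$. Choose $w_N,w_{N-1},\dots,w_0$, in that order, with
$$\operatorname{diam}h_{w_i}(X)<\epsilon L^{-|w_{i+1}|-\cdots-|w_N|}.$$
By (1) the same bound holds for $-w_i$. The resulting loop maps $X$ onto a set of diameter less than $\epsilon$ that contains the origin.

Next take every $w_i$ to be one word that is regular at all points of $X$, as provided by Lemma 3.3. Its negative has the same property, so the resulting loop $r$ is regular at the origin. This proves (ii).

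By the implicit function theorem, there is $\epsilon>0$ such that each state in $B_\epsilon$ is sent to the origin by a word near $r$. Preceding these words by the loop $c$ of (i) gives return words for all $x\in X$. They have a fixed length and their letters lie in a bounded set, which proves (iii).

For (iv), take a maximal word with letters in the interior of $U$ and append a return word. ∎

From now on, "maximal" means maximal at the origin. Apply Lemma 3.2(ii) to $p$ with $\tau=\gamma=0$. We obtain $\eta>0$ and a continuous family of maximal loops $p_\Delta$, with $p_0=p$ and
$$M(p_\Delta)=e^\Delta M(p)\qquad\text{for all diagonal }\Delta\text{ with }\|\Delta\|\le\eta.\tag{4}$$

In Lemmas 3.5–3.7, *$g^1,\dots,g^k$ are pairwise inequivalent admissible networks whose joint network $h$ is contractible.* By Lemma 3.1, all of the above applies to $h$. Loops are loops of $h$, and $M^i(w)$ is the $i$th block of $M(w)$.

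**Lemma 3.5.** *There are $\kappa>0$ and a finite set $Q$ of loops such that, for each loop $v$, some $q\in Q$ satisfies*
$$\rho(M^i(vq))\ge\kappa\|M^i(v)\|\qquad\text{for all }i.$$
*If $k=1$, the multipliers span the space of all $N\times N$ matrices.*

**Proof.** Let $\mathbf M(w)=M^1(w)\otimes\cdots\otimes M^k(w)$. The span $\mathcal A$ of these matrices, over all loops, is an algebra. By the Cayley–Hamilton theorem it contains $\mathbf M(p)^{-1}$. By (4), the products $\mathbf M(p_\Delta)\mathbf M(p)^{-1}$ span all diagonal matrices. Also $\mathcal A$ contains $\mathbf W=W^1\otimes\cdots\otimes W^k$. Conversely, every $\mathbf M(w)$ is a product of diagonal matrices and copies of $\mathbf W$.

So $\mathcal A$ is generated by the diagonal matrices and the matrix units that correspond to edges of the graph of $\mathbf W$. For $k=1$, strong connectivity gives all matrix units.

In general, an edge of this graph is a $k$-tuple of edges, each of which lies on a closed walk. Repeating those walks up to a common length shows that the edge itself lies on a closed walk. Hence $\mathcal A$ is closed under transposition.

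Choose $Q$ so that the matrices $\mathbf M(q)$ span $\mathcal A$. Then $\mathbf V\mapsto\max_q|\operatorname{tr}(\mathbf M(q)\mathbf V)|$ is a norm on $\mathcal A$, since its vanishing forces $\operatorname{tr}(\mathbf V^T\mathbf V)=0$. So there is $\kappa_0>0$ such that each loop $v$ has a $q\in Q$ with
$$\prod_i|\operatorname{tr}M^i(vq)|\ge\kappa_0\prod_i\|M^i(v)\|.$$
The $i$th factor on the left is at most a constant times $\|M^i(v)\|$. Therefore each factor is also at least a positive constant times $\|M^i(v)\|$. Finally, the modulus of a trace is at most the dimension times the spectral radius. ∎

**Lemma 3.6 (From multipliers to memory-loss).** *Some word realizes $I\subset\{1,\dots,k\}$ if either of the following holds.*

*(a) There are loops $v_n$ such that $\|M^i(v_n)\|$ tends to $0$ for $i\in I$ and to $\infty$ for $i\notin I$.*

*(b) There are a word $v$ and a reachable state $(x^1,\dots,x^k)$ such that $\|D(g_v^i)^n(x^i)\|$ tends to $0$ for $i\in I$ and to $\infty$ for $i\notin I$.*

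**Proof.** In case (b), reach the given state, apply $v$ a total of $n$ times, and append a return word. By Lemma 3.4(iii), these loops satisfy (a).

Assume (a). By Lemma 3.5, some loop $v=v_nq$ has $\|M^i(v)\|<\frac12$ for $i\in I$ and $\rho(M^i(v))>1$ for $i\notin I$. Choose $\epsilon$ so that $\|Dg_v^i\|\le\frac12$ on $B_\epsilon$ for $i\in I$, and take $c$ from Lemma 3.4(i).

Consider $w=p\,c\,v^l q_l$, where $q_l\in Q$ is given by Lemma 3.5 for the loop $p\,c\,v^l$. For $i\in I$ we have $\|Dg_w^i\|=O(2^{-l})$ uniformly on the state space. For $i\notin I$,
$$\rho(M^i(w))\ge\kappa\,\rho(M^i(v))^l\big/\|M^i(pc)^{-1}\|\longrightarrow\infty .$$
Fix $l$ so large that $\max\|Dg_w^i\|<1$ for $i\in I$ and $\rho(M^i(w))>1$ for $i\notin I$. Replacing $p$ by $p_{t\,\mathrm{Id}}$ with a suitable small $t$, we may also assume that $1$ is not an eigenvalue of $M(w)$.

After any small change of $w$ and the weights, $g_w^i$ is still a contraction for $i\in I$. For $i\notin I$ it still has an interior fixed point with an eigenvalue of modulus greater than one.

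The encoding of the periodic input is $\bigcap_n(g_w^i)^n(X)$, which is a point for $i\in I$. If it were a point for some $i\notin I$, the iterates would converge uniformly on $X$ to the fixed point. That point would then be Lyapunov stable, which is impossible with an eigenvalue of modulus greater than one. ∎

**Lemma 3.7 (Balanced loops).** *Suppose that $g^1$ is strictly contractible and $\rho(W^1)>1$. For each $n\geq1$ there is a loop $b_n$ with*
$$1\le\|M^1(b_n)\|\le\|W^1\|$$
*and the following property. For all $\lambda_1,\dots,\lambda_k\in[e^{-\eta n},e^{\eta n}]$, some maximal loop has the multipliers $\lambda_iM^i(b_n)$.*

**Proof.** Let $w_*$ be a contracting word for $g^1$, and put $a=p\,w_*^m z$, where $z$ is a return word for the state reached. For large $m$ we have $\|M^1(a)\|<1$.

Follow $a^n$ by $l$ zeros. The norm $\|(W^1)^lM^1(a)^n\|$ is less than one at $l=0$ and tends to infinity with $l$. It grows by a factor of at most $\|W^1\|$ at each step. Let $b_n=a^n0^l$ for the first $l$ at which it is at least one.

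Now replace $p$ in each of the $n$ copies of $a$ by $p_\Delta$, where $\Delta$ equals $n^{-1}\log\lambda_i$ times the identity on the $i$th block. By (4), the new loop has the required multipliers. It is maximal because it begins with $p_\Delta$. ∎

**Proof of Theorem 1.** Equivalent networks have the ESP w.r.t. the same inputs. So let $g^1=g$ and $g^2=g'$ be inequivalent.

The network $g$ has the ESP w.r.t. the periodic repetition of $w_*$. If $g'$ does not, we are done. Otherwise the joint network is contractible, and Lemma 3.7 applies.

Suppose that $\|M^2(b_n)\|\le1$ for infinitely many $n$. Along these $n$, take $(\lambda_1,\lambda_2)=(e^{\eta n},e^{-\eta n})$. The first multiplier then tends to infinity in norm and the second tends to zero.

Otherwise $\|M^2(b_n)\|>1$ for all large $n$. The choice $(\lambda_1,\lambda_2)=(e^{-\eta n},e^{\eta n})$ then gives the opposite limits.

By Lemma 3.6, some word realizes $\{2\}$ or $\{1\}$. ∎

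**Corollary 3.1.** *Let $U=\mathbb R^d$, and consider admissible networks with $\rho(W)>1$.*

*(i) The set of continuity points of the input-encoding map $\mathcal E$ determines the network up to equivalence.*

*(ii) Given a compact set of such networks and $\epsilon>0$, there is a finite list of periodic inputs with the following property. Two members that have the ESP w.r.t. the same inputs on the list have weights within $\epsilon$ of each other, after a signed permutation.*

**Proof.** By [4, Theorem 1], the encoding of a contractible network is continuous at $\bar u$, for the product topology and the Hausdorff metric, exactly when the ESP holds w.r.t. $\bar u$. This gives (i).

For (ii), joint networks are contractible when $U=\mathbb R^d$. So the proof of Theorem 1 separates each inequivalent pair by a word that also separates all nearby pairs. The pairs at distance at least $\epsilon$ from being equivalent form a compact set, so finitely many words suffice. ∎

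The next theorem is the rigorous version of (R2).

**Theorem 2 (Nearby networks forget independently).** *Let $g$ be admissible and strictly contractible, with $\rho(W)>1$. Then $g$ has a neighborhood $\mathcal N$ in weight space such that, for all $k$, all distinct $g^1,\dots,g^k\in\mathcal N$ and all $I\subset\{1,\dots,k\}$, some word realizes $I$.*

We first find a word under which $g$ has both an unstable and a stable response.

**Lemma 3.8.** *The network $g$ of Theorem 2 has a loop $v$ for which the origin is a hyperbolic fixed point of $g_v$ with a one-dimensional unstable manifold, one branch of which lies in the basin of a linearly stable fixed point.*

**Proof.** We use the preceding lemmas with $k=1$.

*Step 1: a limit of rank one.* Let $S$ be the closure of the set of real multiples of multipliers. It is a semigroup. Let $P$ be a nonzero element of $S$ of least rank, and let $F$ be its range. We show that $\dim F=1$.

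Let $H$ be the closure of the semigroup $\{PZ|_F:Z\in S\}$. For $R\in H$, the matrix $RP$ belongs to $S$ and has the same rank as $R$. So $R$ is zero or invertible. Since $H$ is a closed cone, it follows that $\|R\|^{\dim F}\le C|\det R|$ on $H$ for some $C$.

The multipliers span all matrices, so there is a loop $q$ with $PM(p)M(q)|_F\neq0$. The elements of $H$ with $|\det R|=1$ thus form a nonempty compact subsemigroup of $GL(F)$, and hence a compact group. For a suitable inner product on $F$, therefore, $R^*R$ is scalar for every $R\in H$.

By (4), this applies to $R=PDM(p)M(q)|_F$ for all diagonal $D$ near the identity. The condition is polynomial in $D$, so it holds for all diagonal $D$. For some diagonal matrix unit $D$, the map $R$ has rank one. As $R^*R$ is scalar, $\dim F=1$.

*Step 2: a simple eigenvalue $1$.* Pass to a subsequence along which $M(b_n)\to Z\ne0$. Since the multipliers span all matrices, there are loops $q_1,q_3$ such that $M(q_3)PM(q_1)Z$ has nonzero trace. This matrix has rank one, so it has a simple nonzero real eigenvalue that strictly dominates the others in modulus.

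That property is open and invariant under scaling. It therefore survives when $P$ is replaced by a suitable multiplier $M(q_2)$. The loops $b_nq_1q_2q_3$ then have simple dominant real eigenvalues that converge to a nonzero limit. For large $n$, Lemma 3.7 lets us rescale this eigenvalue to $\pm1$. Repeating the resulting loop twice gives a maximal loop $v_0$ whose multiplier has the simple eigenvalue $1$ and all other eigenvalues inside the unit circle.

*Step 3: a bifurcation.* Let $\xi$ and $\ell$ be the right and left eigenvectors for the eigenvalue $1$, with $\ell(\xi)=1$. Put
$$a_2=\tfrac12\,\ell\big(D^2g_{v_0}(0)[\xi,\xi]\big).$$
Varying $\gamma$ in Lemma 3.2(ii) keeps the multiplier fixed and adds $\sum_j\gamma_j\ell_j\xi_j^2$ to $a_2$. Some $\ell_j\xi_j$ is nonzero, so we may assume that $a_2\ne0$. After rescaling $\xi$ and $\ell$, we have $a_2=-1$.

Lemma 3.2(ii) also gives a smooth family of loops $v_t$ with $M(v_t)=e^tM(v_0)$. On the parameter-dependent centre manifold (e.g., [19]), with coordinate $y=\ell(x)$, the map $g_{v_t}$ is
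$$y\mapsto e^ty-y^2+O(|t|y^2+|y|^3).$$
For small $t>0$ this has a fixed point $y_t=t+O(t^2)$ with derivative $1-t+O(t^2)$, and all of $(0,y_t)$ converges to $y_t$. The remaining eigenvalues at both fixed points stay inside the unit circle. Take $v=v_t$. ∎

**Proof of Theorem 2.** We use three standard facts about a fixed point of a smooth local diffeomorphism [20, 21].

- If no eigenvalue has modulus $\sigma>1$, there is a $C^1$ strong unstable disc tangent to the spectral subspace for moduli above $\sigma$. Its points have backward orbits converging to the fixed point, and it varies continuously with the map.
- A hyperbolic fixed point and its local stable manifold vary continuously with the map.
- The forward images of a disc transverse to that stable manifold accumulate on the whole local unstable manifold (the inclination lemma).

Choose $\sigma\in(1,\rho(W))$ that is not the modulus of an eigenvalue of $W$. Let $\Gamma(g)$ be the corresponding strong unstable disc of the zero-input map $g_0$ at the origin. Let $\zeta$ be a $C^1$ curve in $\Gamma(g)$ with $\zeta(0)=0$ and $\zeta'(0)\ne0$.

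Take $v$ from Lemma 3.8. The local stable manifold of $g_v$ at the origin has codimension one. Since the multipliers span all matrices, there is a loop $q$ of $g$ such that $g_q\circ\zeta$ crosses this manifold transversally at the origin. By the inclination lemma, $g_q\circ\zeta$ also meets the basin of the stable fixed point.

Both the crossing and the meeting persist when the weights change slightly and the words $q,v$ are kept. So every network $f$ near $g$ has points $x_+(f),x_-(f)\in\Gamma(f)$ with the following behavior under $f_v$. The orbit of $f_q(x_+)$ converges to the unstable fixed point, and that of $f_q(x_-)$ converges to the stable one. All derivatives along these orbits are invertible, so
$$\|D(f_v)^n(f_q(x_+))\|\to\infty,\qquad \|D(f_v)^n(f_q(x_-))\|\to0.\tag{5}$$

No signed permutation other than the identity fixes $(A,W)$, since its fixed space would be a proper synchrony subspace. We can therefore choose $\mathcal N$ so that its members are admissible and pairwise inequivalent, satisfy (5), and are all contracted by one word $w_*$.

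Let $g^1,\dots,g^k\in\mathcal N$ be distinct, with joint network $h$. Put $x^i=x_-(g^i)$ for $i\in I$ and $x^i=x_+(g^i)$ for $i\notin I$. Under zero input, $x=(x^1,\dots,x^k)$ has a backward orbit converging to the origin. By Lemma 3.4(ii), $x$ is reachable, and hence so is $h_q(x)$. Now (5) and Lemma 3.6(b) complete the proof. ∎

**Corollary 3.2.** *Let $U=\mathbb R^d$, and let $(A,B)$ be admissible with $\rho(B)=1$. Let $a<b$ with $b>1$, and let $m\geq3$. There is a periodic input for which the ESP of $(A,\alpha B)$ alternately holds and fails on $m$ successive disjoint open subintervals of $[a,b]$. This input has no ESP threshold in $[a,b]$.*

**Proof.** Apply Theorem 2 at a gain in $(\max(a,1),b)$, with $m$ nearby gains and an alternating set $I$. Realization is stable under small changes of the gains. ∎

For (R3), say that a network *settles* if, under zero input, there are states arbitrarily close to the origin that converge to a linearly stable periodic orbit.

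**Theorem 3 (Settling networks forget independently).** *Let $g^1,\dots,g^k$ be pairwise inequivalent admissible networks with $\rho(W^i)>1$, whose joint network is contractible. If they all settle, then every $I\subset\{1,\dots,k\}$ is realized by some word. Every admissible network with nonnegative $W$ and $\rho(W)>1$ settles.*

**Proof.** For $i\notin I$ put $x^i=0$. For $i\in I$ let $x^i$ be a state near the origin that converges to a linearly stable periodic orbit. By Lemma 3.4(ii), the joint state is reachable when these states are small enough. Lemma 3.6(b) then applies with the one-letter word $v=0$.

Now let $W$ be nonnegative, with Perron vector $\xi>0$. Inequalities between vectors are componentwise. For small $t>0$ we have $g_0(t\xi)\ge t\xi$. Since $g_0$ preserves order, the orbit of $t\xi$ increases to a fixed point $x^*>0$. With $y=Wx^*>0$,
$$(Dg_0(x^*)\,x^*)_j=y_j\operatorname{sech}^2y_j<\tanh y_j=x_j^*\qquad\text{for all }j.$$
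The matrix $Dg_0(x^*)$ is nonnegative, so its spectral radius is less than one. ∎

## 4. Applications, Significance and Discussion

The ESP is usually treated as a condition to be checked before a reservoir is used. By (R1), above unit spectral radius it is also a complete invariant of the reservoir. For example, an admissible network cannot be pruned to a smaller admissible one without changing the set of inputs under which it is stable. The proof gives an exact control statement as well. Finitely many inequivalent admissible networks, if jointly contractible, can be brought from any states to rest by one common input, even a scalar one (Lemmas 3.1 and 3.4).

Results (R2) and (R3) qualify the practice of raising the gain until the ESP is lost. For some periodic inputs, the first loss is followed by many recoveries, and this survives small changes of the repeated word. The existence of an ESP threshold is therefore an assumption on the input. Our results do not say how often it fails for the inputs met in applications.

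Theorem 1 is a uniqueness theorem and not a reconstruction algorithm, and we have no bound on the periods it needs. The proofs use oddness and do not cover networks with biases. Two further questions remain open. Does Theorem 1 extend to networks with $\rho(W)\le1$ that fail the ESP for some input, such as those in [2]? Can the settling hypothesis be removed from Theorem 3?
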